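# The Number of Points That Must Lie on an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Bernholt and Fischer for the Minimum Covariance Determinant estimator (MCD) lists the subsets of the data which are selectable by quadrics, although only those selectable by ellipsoids are needed. We ask how few of the latter there can be. For fixed dimension $d$, counting subsets of all sizes, the minimum over all sets of $N$ points in general position is $\Theta(N^{\lfloor 3d/2\rfloor+1})$.

This follows from a sharp theorem of Erdős–Szekeres type. Every sufficiently large set in general position in $\mathbb R^d$ contains $\lfloor 3d/2\rfloor+1$ points on the surface of an ellipsoid, and one more point cannot be guaranteed. The proof also shows that every neighborly $d$-polytope with at most $\lfloor 3d/2\rfloor+1$ vertices is inscribed in an ellipsoid, and that up to $1.12\,d$ independent points from an arbitrary density lie on an ellipsoid with probability at least $1-2^{-d/60}$. In all statements the center of the ellipsoid is free.

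**Keywords:** Computational statistics, combinatorial geometry, ellipsoid fitting, neighborly polytopes

## 1 Introduction

Many robust estimators of location and scatter discard a part of the observations and work with the rest. The MCD-estimator keeps those $h$ out of $N$ points in $\mathbb R^d$ whose covariance matrix has the smallest determinant. The points it keeps can be separated from the others by an ellipsoid [2, 18], and this is what makes exact computation possible in fixed dimension.

Bernholt and Fischer [2] exploit this by running through all quadrics determined by $v=d(d+3)/2$ data points. They note that these quadrics need not be ellipsoids, so that their list of $O(N^v)$ subsets may contain superfluous ones. How much of the list can be superfluous, and how much of it is needed whatever the data are? Two definitions make the question precise. We assume $d\ge 2$ unless stated otherwise.

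**Definition 1.1 (Selectable sets)** *Let $\mathcal X\subset\mathbb R^d$ be finite. A subset $\mathcal X'$ is* selectable *if $\mathcal X'=\mathcal X\cap E$ for some solid ellipsoid $E$. The number of selectable subsets, of all sizes, is denoted by $s(\mathcal X)$.*

**Definition 1.2 (Ellipsoidal sets)** *A finite set is* ellipsoidal *if it lies on the surface of a bounded, full-dimensional ellipsoid with arbitrary center.*

A set is in *general position* if any $d+1$ or fewer of its points are affinely independent.

For halfspaces and for quadrics, the number of subsets which can be cut out is the same for all generic sets of $N$ points, by Cover's theorem [6]. For conics in the plane, Leroux and Rademacher [15] even count exactly the curves through five points with a given number of points on one side. For ellipsoids the number depends on the configuration. Akama and Irie [1] showed that their VC dimension is $v$, which gives $s(\mathcal X)=O(N^v)$. We are not aware of earlier work on the minimum.

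The minimum is governed by the largest number $m$ such that every sufficiently large set in general position has an ellipsoidal subset of size $m$. Spheres show $m\ge d+1$. The surface of an ellipsoid meets the moment curve $(\tau,\tau^2,\dots,\tau^d)$ in at most $2d$ points, so $m\le 2d$. In the plane the upper bound is correct: four points in convex position lie on an ellipse, and by Klein's observation [8] any five points in general position contain four such points.

We show that from dimension three on neither bound is correct. The answer is

$$m=\lfloor 3d/2\rfloor+1$$

(Theorem 4.1). For fixed $d$, the minimum of $s(\mathcal X)$ over sets in general position is therefore $\Theta(N^m)$ (Theorem 4.2). For generic data we also list the selectable subsets with $O(N)$ arithmetic operations per subset (Theorem 3.1). Thus avoiding the superfluous quadrics lowers the exponent from about $d^2/2$ to about $3d/2$ on some inputs, and no input in general position permits a shorter list, up to a constant factor.

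The obstruction to lying on an ellipsoid consists of two weighted groups of points with equal means and comparable covariance matrices. In general position the group with the larger covariance matrix needs $d+1$ points. In a neighborly set the other group needs $\lfloor d/2\rfloor+1$ points. This gives the lower bound on $m$. The harder part is to construct arbitrarily large sets in which *every* subset of size $m+1$ carries such an obstruction.

The argument has two further consequences. Gonska and Padrol [10] asked whether every neighborly polytope has a realization inscribed in a sphere. They proved this for a large family, which includes all simplicial neighborly $d$-polytopes with at most $d+3$ vertices. Firsching [9] verified further cases by computer for $d\le7$. We obtain it in every dimension for up to $\lfloor 3d/2\rfloor+1$ vertices, and an affine map of the given realization suffices (Theorem 4.6).

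The second consequence concerns random data. For Gaussian points, fitting a centered ellipsoid [19] has a sharp threshold at $d^2/4$ points [7, 12, 16], and sharp thresholds are known for independent subgaussian coordinates with a common fourth moment [12]. We assume only that the points are drawn independently from a density, but leave the center free. Then up to $1.12\,d$ points can be fitted with probability at least $1-2^{-d/60}$. The probability of fitting $t$ points is bounded away from zero over all densities exactly when $t\le m$ (Theorem 5.2).

We begin by relating selectable sets, ellipsoidal sets and covariance matrices.

## 2 Ellipsoids and Covariance Matrices

The polynomials

$$q(\mathbf z)=\mathbf z^TA\mathbf z+\mathbf z^T\mathbf b+a_0$$

with symmetric $A$ form a vector space of dimension $v+1$. Let $\mathcal K$ be the open convex cone of those with positive definite $A$. A set is ellipsoidal if and only if some $q\in\mathcal K$ vanishes on it. A subset $\mathcal X'\subseteq\mathcal X$ is selectable if and only if some $q\in\mathcal K$ is negative on $\mathcal X'$ and positive on $\mathcal X\setminus\mathcal X'$.

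Call a set *independent* if a polynomial of degree at most two can take arbitrarily prescribed values on it. We say that $\mathcal X$ is *generic* if it is in general position and all its subsets of size at most $v+1$ are independent. Every finite set becomes generic after a suitable arbitrarily small perturbation.

A family $\mathcal F$ of subsets of $\mathcal X$ *shatters* $\mathcal T\subseteq\mathcal X$ if every subset of $\mathcal T$ is the intersection of $\mathcal T$ with a member of $\mathcal F$. It *strongly shatters* $\mathcal T$ if these members can be chosen to agree outside $\mathcal T$. In the following known result the upper bound is due to Pajor [17]; for the lower bound see Bollobás and Radcliffe [3].

**Lemma 2.1** *The size of $\mathcal F$ is at least the number of strongly shattered sets and at most the number of shattered sets.*

We apply this in the manner of Lawrence's work on the orthants met by a convex set [13].

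**Lemma 2.2** *Let $\mathcal X$ be a set of $N$ points in general position and let $f_j$ be the number of its ellipsoidal subsets of size $j$. Then*

$$f_0+\dots+f_{2d}\ \le\ s(\mathcal X)\ \le\ f_0+\dots+f_N .$$

*If $\mathcal X$ is generic, then $f_j=0$ for $j>v$ and the upper bound holds with equality.*

**Proof.** Let $\mathcal F$ be the family of selectable subsets. If $\mathcal T$ is shattered, the image of $\mathcal K$ under evaluation at $\mathcal T$ is a convex set meeting every open orthant. Such a set lies in no halfspace $\{\mathbf y\mid \mu^T\mathbf y\ge0\}$ with $\mu\ne0$, so it contains the origin. Hence $\mathcal T$ is ellipsoidal, which proves the upper bound.

Any $2d+1$ or fewer points of $\mathcal X$ are independent. Indeed, given one of them, split the others into two groups of size at most $d$. Each group lies on a hyperplane which misses the given point. The product of the two affine equations vanishes at all the other points and not at the given one.

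Put $r=2d$, or $r=v$ in the generic case, and let $\mathcal T$ be ellipsoidal with $|\mathcal T|\le r$. For each $\mathbf x\in\mathcal X\setminus\mathcal T$ the set $\mathcal T\cup\{\mathbf x\}$ is independent. So among the polynomials vanishing on $\mathcal T$, those vanishing at $\mathbf x$ form a proper subspace. Since $\mathcal K$ is open, there is a $q\in\mathcal K$ whose zero set in $\mathcal X$ is exactly $\mathcal T$. Adding small multiples of polynomials with values $\pm1$ on $\mathcal T$ shows that $\mathcal T$ is strongly shattered. Thus $s(\mathcal X)\ge f_0+\dots+f_r$.

Finally, only the zero polynomial vanishes on $v+1$ independent points. □

The obstruction to being ellipsoidal is the usual dual object of ellipsoid fitting, compare [19], adapted to a free center.

**Definition 2.3 (Certificate)** *A* certificate *for $\mathbf x_1,\dots,\mathbf x_t\in\mathbb R^d$ is a non-zero vector $\mu\in\mathbb R^t$ of weights such that*

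$$\sum_i\mu_i=0,\qquad \sum_i\mu_i\mathbf x_i=\mathbf 0, \tag{1}$$

*and $S(\mu)=\sum_i\mu_i\mathbf x_i\mathbf x_i^T$ is positive semidefinite. It is* strict *if $S(\mu)$ is positive definite.*

After scaling, the positive and the negative weights define two probability distributions with the same mean, and $S(\mu)$ is the difference of their covariance matrices. For an affine function $\ell(\mathbf z)=\mathbf w^T\mathbf z+w_0$, condition (1) gives

$$\sum_i\mu_i\,\ell(\mathbf x_i)=0,\qquad \sum_i\mu_i\,\ell(\mathbf x_i)^2=\mathbf w^TS(\mu)\,\mathbf w . \tag{2}$$

**Lemma 2.4** *(a) A set which is not ellipsoidal has a certificate.*

*(b) Points with a strict certificate affinely span $\mathbb R^d$ and are not ellipsoidal. They still have a strict certificate after any sufficiently small perturbation.*

**Proof.** For every $\mu$ and $q$ we have

$$\sum_i\mu_iq(\mathbf x_i)=\operatorname{tr}(A\,S(\mu))+\mathbf b^T\sum_i\mu_i\mathbf x_i+a_0\sum_i\mu_i . \tag{3}$$

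(a) The image of $\mathcal K$ in $\mathbb R^t$ is convex and misses the origin. Hence for some $\mu\neq0$ the expression (3) is non-negative on $\mathcal K$. As $\mathbf b$ and $a_0$ are unrestricted, (1) holds. Taking $A=\mathbf w\mathbf w^T+\varepsilon I$ and letting $\varepsilon\to0$ shows that $S(\mu)$ is positive semidefinite.

(b) By (2), no non-constant affine function vanishes at all the points. By (3), no $q\in\mathcal K$ does, since $\operatorname{tr}(A\,S(\mu))>0$. After a small perturbation, (1) can be restored by slightly changing the weights of $d+1$ affinely independent points. The matrix $S(\mu)$ stays positive definite. □

## 3 An Output-Sensitive Algorithm for Fixed Dimension

We first show that $s(\mathcal X)$ measures the cost of listing the selectable sets, up to a factor $O(N)$. Let $d$ be fixed and $\mathcal X$ generic. We count arithmetic operations and comparisons on real numbers.

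Let $\|q\|$ be the Euclidean norm of the coefficient vector of $q$. The function $\Phi(q)=\|q\|^2-\log\det A$ is strictly convex on $\mathcal K$ and has compact sublevel sets. For an ellipsoidal set $\mathcal T$, let $q_{\mathcal T}$ be its unique minimizer among the $q\in\mathcal K$ which vanish on $\mathcal T$.

Subsets of ellipsoidal sets are ellipsoidal. The algorithm can therefore find all ellipsoidal $\mathcal T\subseteq\mathcal X$ by backtracking, adding points in a fixed order, with at most $N$ tests for each set found. For each $\mathcal T$ it determines the signs of $q_{\mathcal T}$ on $\mathcal X$. If $q_{\mathcal T}$ has no zero in $\mathcal X\setminus\mathcal T$, it outputs the sets

$$\{\mathbf x\in\mathcal X\mid q_{\mathcal T}(\mathbf x)<0\}\cup\mathcal T',\qquad \mathcal T'\subseteq\mathcal T .$$

These sets are selectable because $\mathcal T$ is independent. Conversely, let $\mathcal X'$ be selectable. Minimize $\Phi$ subject to $q\le0$ on $\mathcal X'$ and $q\ge0$ on $\mathcal X\setminus\mathcal X'$, and let $\mathcal T$ be the zero set of the minimizer in $\mathcal X$. The minimizer is a local minimum among the polynomials vanishing on $\mathcal T$. By convexity it equals $q_{\mathcal T}$, so $\mathcal X'$ is output.

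Whether $\mathcal T$ is ellipsoidal is a first-order statement about a bounded number of real coordinates. The same is true for the sign of $q_{\mathcal T}(\mathbf x)$, since $q_{\mathcal T}$ is characterized by the Lagrange conditions and the gradient of $\Phi$ is rational. By Tarski's quantifier elimination, each test takes $O(1)$ operations.

By Lemma 2.2 there are $s(\mathcal X)$ sets $\mathcal T$, each with at most $2^v$ outputs. With $O(N)$ operations per output we can discard repetitions, using a trie, and compute the covariance determinant. For $h>d$ an optimal MCD-subset is selectable [2, 18]. We have thus proved:

**Theorem 3.1** *For fixed $d$ and a generic set $\mathcal X$ of $N$ points, all selectable subsets can be listed with $O(N\cdot s(\mathcal X))$ operations. Within the same bound the MCD-problem can be solved for all $h>d$ simultaneously.*

## 4 The Extremal Result

From now on let $m=m(d)=\lfloor 3d/2\rfloor+1$. The notation is collected in Table 1 of the appendix. Our main theorems are the following.

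**Theorem 4.1** *(a) There is an $n=n(d)$ such that any $n$ points in general position in $\mathbb R^d$ contain an ellipsoidal subset of size $m$.*

*(b) For every $N$ there is a generic set of $N$ points in $\mathbb R^d$ without an ellipsoidal subset of size $m+1$.*

**Theorem 4.2** *For $N\ge n$, the minimum over all sets of $N$ points in general position in $\mathbb R^d$ satisfies*

$$\binom Nm\Big/\binom nm\ \le\ \min_{\mathcal X}s(\mathcal X)\ \le\ \sum_{j=0}^m\binom Nj .$$

*The same holds for the minimum over generic sets. For fixed $d$, both minima are $\Theta(N^{\lfloor 3d/2\rfloor+1})$.*

We need one classical notion and one classical fact.

**Definition 4.3 (Neighborly sets)** *Let $k\ge1$. A finite set $\mathcal T$ which affinely spans $\mathbb R^d$ is* $k$-neighborly *if for every $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\le k$ some affine function is zero on $\mathcal T'$ and positive on $\mathcal T\setminus\mathcal T'$. For $k=\lfloor d/2\rfloor$ it is called* neighborly.

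These are the vertex sets of the $k$-neighborly $d$-polytopes. By Ramsey's theorem, a long sequence of points in general position has a long subsequence all of whose $(d+1)$-tuples have the same orientation. Its convex hull is a cyclic polytope, which is neighborly. This gives the following known result, see [5, 11].

**Lemma 4.4** *For $t>d\ge2$, every sufficiently large set in general position in $\mathbb R^d$ contains a neighborly subset of size $t$.*

**Proof of Theorems 4.1 and 4.2.** In Section 4.1 we show that every neighborly set of size $m$ is ellipsoidal. With Lemma 4.4 this gives Theorem 4.1(a).

In Section 4.2 we construct $N$ points any $m+1$ of which have a strict certificate. By Lemma 2.4(b), a small generic perturbation of these points proves Theorem 4.1(b). The perturbed set has $f_j=0$ for all $j>m$, so Lemma 2.2 yields the upper bound of Theorem 4.2.

For the lower bound let $\mathcal X$ be in general position. Each of its $\binom Nn$ subsets of size $n$ contains an ellipsoidal set of size $m$, and each set of size $m$ lies in $\binom{N-m}{n-m}$ of them. Hence $f_m\ge\binom Nm/\binom nm$. Since $m\le2d$, Lemma 2.2 gives $s(\mathcal X)\ge f_m$. □

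### 4.1 Small Neighborly Sets Lie on an Ellipsoid

**Lemma 4.5** *If $\mathbf x_1,\dots,\mathbf x_t$ affinely span $\mathbb R^d$, then every certificate for them has at most $t-d-1$ negative weights.*

**Proof.** Otherwise at most $d$ weights are non-negative. Choose a non-zero affine function $\ell$ which vanishes at the corresponding points. It does not vanish at all $t$ points, so $\sum_i\mu_i\ell(\mathbf x_i)^2<0$. By (2), $S(\mu)$ is not positive semidefinite, a contradiction. □

**Theorem 4.6** *Every $k$-neighborly set of at most $d+k+1$ points in $\mathbb R^d$ is ellipsoidal. In particular, every neighborly $d$-polytope with at most $\lfloor 3d/2\rfloor+1$ vertices is affinely equivalent to a polytope inscribed in a sphere.*

**Proof.** Suppose that the set is not ellipsoidal. By Lemmas 2.4(a) and 4.5 it has a certificate $\mu$ with at most $k$ negative weights. Choose an affine function $\ell$ which is zero at the points of negative weight and positive at all others. Since $\mu\ne0$ and $\sum_i\mu_i=0$, some weight is positive. Hence $\sum_i\mu_i\ell(\mathbf x_i)>0$, contrary to (2). □

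For $d=7$ this covers, without computation, the 35 993 simplicial neighborly polytopes with 11 vertices which were inscribed by computer in [9].

### 4.2 Constructing an Extremal Configuration

Adding two dimensions raises the number of parameters of an ellipsoid by $2d+5$. We must arrange that it raises the number of points which can be fitted by only three. The points we use are

$$\mathbf x_i=\bigl(i,\ R_1^i,\ iR_1^i,\ \dots,\ R_k^i,\ iR_k^i\bigr)^T,\qquad i=1,\dots,N,$$

where $k=\lfloor d/2\rfloor$, the integers $R_1,\dots,R_k$ are chosen sufficiently large one after the other, and the first coordinate is omitted for even $d$. Rapidly growing coordinates are a familiar source of extremal examples, see e.g. [4]. What matters here is that they come in pairs of almost equal growth.

The induction needs one additional property, a positive last weight.

**Lemma 4.7** *For all $d\ge0$ and $N\ge1$ there is a sequence $\mathbf x_1,\dots,\mathbf x_N\in\mathbb Z^d$ such that every subsequence of length $\lfloor 3d/2\rfloor+2$ has a strict certificate whose last weight is positive.*

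**Proof.** For $d=0$ take $\mu=(-1,1)$; the condition on $S(\mu)$ is void. For $d=1$ take $\mathbf x_i=i$. For indices $i<j<l$ the weights $(l-j,\ i-l,\ j-i)$ satisfy (1), and $S(\mu)=(j-i)(l-j)(l-i)>0$.

Now let a sequence in dimension $d$ be given. Put $\mathbf u_i=(1,i)^T$ and

$$\mathbf x_i'=\begin{pmatrix}\mathbf x_i\\ R^i\,\mathbf u_i\end{pmatrix}\in\mathbb Z^{d+2}.$$

There are only finitely many subsequences. It therefore suffices to find the required certificate for a fixed one and all sufficiently large integers $R$.

Fix $\lfloor 3d/2\rfloor+5$ indices. Let $b<c<e$ be the three largest, let $J$ be the set of the others, and put $a=\max J$. By induction, the points $\mathbf x_i$, $i\in J$, have a strict certificate $\mu$ with $\mu_a>0$. We look for new weights of the form

$$\mu_i'=\nu_i\,\rho_i^2,\qquad\text{where}\quad \rho_i=\begin{cases}1& i\in J,\\ R^{(a-i)/2}& i\in\{b,c,e\}.\end{cases}$$

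**Claim 4.8** *For large $R$ one can choose $\nu=\nu(R)$ such that $\mu'$ satisfies (1) for the points $\mathbf x_i'$, and such that $\nu(R)$ tends, as $R\to\infty$, to a vector $\nu^*$ with $\nu_i^*=\mu_i$ for $i\in J$, $\nu_c^*>0$ and $\nu_e^*>0$.*

**Proof.** Write $\tilde{\mathbf x}_i=(1,\mathbf x_i^T)^T$. After division of its last two equations by $R^a$, condition (1) reads

$$\sum_{i\in J}\nu_i\tilde{\mathbf x}_i+\sum_{i\in\{b,c,e\}}R^{a-i}\nu_i\tilde{\mathbf x}_i=\mathbf 0,\qquad \sum_{i\in J}R^{i-a}\nu_i\mathbf u_i+\sum_{i\in\{b,c,e\}}\nu_i\mathbf u_i=\mathbf 0 . \tag{4}$$

As $R\to\infty$, the coefficients converge to those of the system

$$\sum_{i\in J}\nu_i\tilde{\mathbf x}_i=\mathbf 0,\qquad \nu_a\mathbf u_a+\nu_b\mathbf u_b+\nu_c\mathbf u_c+\nu_e\mathbf u_e=\mathbf 0 . \tag{5}$$

Put $\nu_i^*=\mu_i$ for $i\in J$ and

$$\nu_c^*=\frac{\mu_a(b-a)}{2(c-b)},\qquad \nu_e^*=\frac{\mu_a(b-a)}{2(e-b)},\qquad \nu_b^*=-\mu_a-\nu_c^*-\nu_e^* .$$

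Both $\sum\nu_i^*$ and $\sum\nu_i^*(i-b)$ vanish when summed over $i\in\{a,b,c,e\}$. Hence $\nu^*$ solves (5).

The vectors $\tilde{\mathbf x}_i$, $i\in J$, span $\mathbb R^{d+1}$ by Lemma 2.4(b), or trivially if $d=0$. The vectors $\mathbf u_b,\mathbf u_c$ span $\mathbb R^2$. So (5) has full row rank $d+3$. Choose $d+3$ linearly independent columns and fix the remaining variables at their values in $\nu^*$. For large $R$, system (4) then has a unique solution, and by Cramer's rule it converges to $\nu^*$. □

**Claim 4.9** *With these weights, $S(\mu')$ is positive definite for large $R$.*

**Proof.** Consider the invertible linear map

$$L(\mathbf x,y_1,y_2)=\bigl(\mathbf x,\ \ R^{-(a+c)/2}(e\,y_1-y_2),\ \ R^{-(a+e)/2}\,y_1\bigr)$$

and put $\mathbf p_i=\rho_iL\mathbf x_i'$. Then $L\,S(\mu')L^T=\sum_i\nu_i\mathbf p_i\mathbf p_i^T$, where

$$\mathbf p_i^T=\begin{cases}\bigl(\mathbf x_i^T,\ \ R^{\,i-(a+c)/2}(e-i),\ \ R^{\,i-(a+e)/2}\bigr)& i\in J,\\[4pt] \bigl(R^{(a-i)/2}\mathbf x_i^T,\ \ R^{(i-c)/2}(e-i),\ \ R^{(i-e)/2}\bigr)& i\in\{b,c,e\}.\end{cases}$$

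The only positive power of $R$ occurs in the middle entry of $\mathbf p_e$, where it is multiplied by zero. As $R\to\infty$ we therefore obtain

$$\mathbf p_i^T\to(\mathbf x_i^T,0,0)\ \ (i\in J),\qquad \mathbf p_b\to\mathbf 0,\qquad \mathbf p_c^T\to(\mathbf 0^T,e-c,0),\qquad \mathbf p_e^T\to(\mathbf 0^T,0,1).$$

The point $b$, which carries the only new negative weight, disappears in the limit. Thus

$$L\,S(\mu')L^T\ \longrightarrow\ \begin{pmatrix}S(\mu)&0&0\\0&\nu_c^*(e-c)^2&0\\0&0&\nu_e^*\end{pmatrix}.$$

This matrix is positive definite, and hence so is $S(\mu')$ for large $R$. □

For large $R$ the last weight $\mu_e'=\nu_e\rho_e^2$ is positive. This completes the step from $d$ to $d+2$ and proves Lemma 4.7. □

The construction also shows that the bound $d+k+1$ in Theorem 4.6 is sharp for all $1\le k\le d/2$. Apply Lemma 4.4 to a large set from Theorem 4.1(b) in dimension $2k$. This gives a $k$-neighborly set of $3k+2$ points which is not ellipsoidal. Forming a pyramid adds one dimension and one point and preserves both properties. After $d-2k$ such steps we have $d+k+2$ points in $\mathbb R^d$.

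## 5 Samples from an Arbitrary Density

The number $n(d)$ supplied by Ramsey's theorem is very large. For somewhat fewer points no selection is necessary, as a typical sample is already ellipsoidal. We use the following inequality of Wagner and Welzl [20]. Leroux [14] has used it to prove neighborliness of random polytopes under arbitrary distributions, and our estimate follows that idea.

**Lemma 5.1** *Let $t>D$ points be drawn independently from a density on $\mathbb R^D$. Their convex hull contains the origin with probability at most $2^{1-t}\sum_{j=0}^{t-D-1}\binom{t-1}{j}$.*

**Theorem 5.2** *Let $P_t(g)$ be the probability that $t$ points drawn independently from a density $g$ on $\mathbb R^d$ are ellipsoidal.*

*(a) If $t\le1.12\,d$, then $P_t(g)\ge1-2^{-d/60}$ for every $g$.*

*(b) We have $\inf_gP_t(g)>0$ if and only if $t\le\lfloor 3d/2\rfloor+1$.*

**Proof.** The points $\mathbf x_1,\dots,\mathbf x_t$ are almost surely in general position.

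(a) For $t\le d+1$ they lie on a sphere. Otherwise let $k=t-d-1\ge1$ and $p=k/t$, so that $p\le3/28$. Let $H$ denote the binary entropy function. Choose signs $\sigma_i\in\{-1,1\}$ with $\Pr(\sigma_i=-1)=p$ and numbers $\lambda_i$ uniformly from $[1,2]$, independently of each other and of the points. The vectors $\mathbf z_i=\sigma_i\lambda_i(1,\mathbf x_i^T)^T$ are independent and have a common density on $\mathbb R^{d+1}$. By Lemma 5.1, the origin lies in their convex hull with probability at most

$$2^{1-t}\sum_{j=0}^{k-1}\binom{t-1}{j}\ \le\ 2^{-t}\sum_{j=0}^{k}\binom tj\ \le\ 2^{-t+tH(p)} .$$

Now condition on points which are not ellipsoidal. By Lemmas 2.4(a) and 4.5 they have a certificate $\mu$ with at most $k$ negative weights. With probability at least $p^k(1-p)^{t-k}=2^{-tH(p)}$, we have $\sigma_i=-1$ exactly for these weights. In that case $\sum_i(|\mu_i|/\lambda_i)\,\mathbf z_i=\mathbf 0$, so the origin lies in the convex hull. It follows that

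$$1-P_t(g)\ \le\ 2^{-t(1-2H(p))} .$$

Since $H(p)\le H(3/28)<0.4913$ and $t>d$, the right-hand side is less than $2^{-d/60}$.

(b) Let $t\le m$ and draw $n(d)$ points. By Theorem 4.1(a), almost surely some $t$ of them are ellipsoidal. Hence $P_t(g)\ge1/\binom{n}{t}$.

Let $t>m$. Take for $g$ the equally weighted mixture of the uniform densities on $N$ sufficiently small balls around the points of Lemma 4.7. By Lemma 2.4(b), a sample can be ellipsoidal only if two of its points come from the same ball. Thus $P_t(g)\le\binom t2/N$, and $N$ is arbitrary. □

The free center is essential. Take vectors $\mathbf w_1,\dots,\mathbf w_N$, any $d$ of which are linearly independent, and consider the points $R^i\mathbf w_i$ for large $R$. Among any $d+1$ of them, the first is a linear combination of the others with coefficients of absolute sum less than one. It therefore lies strictly inside every ellipsoid centered at the origin which passes through the others. This persists under small perturbations, so with a prescribed center no more than $d$ points can be guaranteed.

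## 6 Summary

Every sufficiently large set in general position in $\mathbb R^d$ has $\lfloor 3d/2\rfloor+1$ points on an ellipsoid, and this number is best possible. For fixed $d$, every such set of $N$ points consequently has $\Omega(N^{\lfloor 3d/2\rfloor+1})$ selectable subsets, and some generic sets have no more than this order. On these sets the MCD-problem is solved for all $h>d$ with $O(N^{\lfloor 3d/2\rfloor+2})$ arithmetic operations.

Our lower bound concerns the list of all selectable subsets. It is not a lower bound for every MCD-algorithm, and for a single $h$ there can be fewer candidates. For example, distribute the points equally along $d+1$ rays which positively span $\mathbb R^d$, and perturb them slightly. If $N-h<N/(d+1)$, convexity forces a selectable set of size $h$ to take an initial segment of each ray, which leaves at most $\binom{N-h+d}{d}$ sets. We have not determined the minimum for $h$ close to $N/2$.

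Two further questions remain. One is the true order of $n(d)$. The other is the supremum of the constants $c$ such that $cd$ independent points are ellipsoidal with probability tending to one, uniformly over all densities. By Theorem 5.2 it lies between $1.12$ and $1.5$.

## A Appendix

| Symbol | Meaning |
|---|---|
| $N$, $d$ | number of points and dimension |
| $v$ | number of parameters of an ellipsoid, $d(d+3)/2$ |
| $m$ | number of points which must lie on an ellipsoid, $\lfloor 3d/2\rfloor+1$ |
| $n$ | number of points which force an ellipsoidal subset of size $m$ |
| $s(\mathcal X)$ | number of selectable subsets of $\mathcal X$ |
| $f_j$ | number of ellipsoidal subsets of size $j$ |
| $\mathcal K$ | cone of quadratic polynomials with positive definite quadratic part |
| $\mu$, $S(\mu)$ | weights of a certificate and their second moment matrix |

Table 1: Notation.
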